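# Uncomputability of time-optimal decompositions in $SU(N)$.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X,Y$ generate the Lie algebra $su_N$. We study the optimal time for producing $g\in SU_N$ exactly, either as a finite product of exponentials $\exp(tX)$, $\exp(tY)$ with $t>0$, or by a measurable control with values in the segment joining $X$ and $Y$. For every sufficiently large $N$ we construct a generating pair with entries in $\mathbb Q(i)$ for which no algorithm can find either time, even up to a constant factor, for all $g$ with entries in $\mathbb Q(i)$. We also show that for such $N$, as $X,Y,g$ range over data with entries in $\mathbb Q(i)$, the optimal times for measurable controls are exactly the non-negative lower semicomputable real numbers.

## 0. Introduction.

A quantum processor performs a computation $g\in SU_N$ by being exposed, in turn, to the Hamiltonians that its hardware can produce. Two Hamiltonians are enough in principle. If $X$ and $Y$ generate $su_N$, then every $g$ is a product
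$$g=\exp(t_1C_1)\cdots\exp(t_nC_n),\qquad C_i\in\{X,Y\},\quad t_i\ge0 \tag{0.1}$$
(see [12]). Since coherence is lost with time, one wants $t_1+\dots+t_n$ to be small. Let $T(g)$ be the infimum of this sum. In optimal control one also allows convex combinations of $X$ and $Y$ that vary measurably with time. This gives a second optimal time $\overline T(g)\le T(g)$.

Factorizations of this kind originate with the Euler angles. Their time-optimal version was analysed for $SO_3$ by Boscain and Chitour [6] and solved for $SU_2$ by Billig [3]; see also [1]. Billig showed that it suffices to add one convex combination of $X$ and $Y$ to the controls. The infimum is then unchanged, and is attained on a finite product with at most three independent time parameters. He posed the problem for $SU_N$ and expressed the hope that it could be solved more generally.

In this paper we show that for large $N$ it has no algorithmic solution, and we determine which numbers occur as $\overline T(g)$. Call a matrix *rational* if its entries lie in $\mathbb Q(i)$. A real number is *lower* (*upper*) *semicomputable* if it is the limit of a computable non-decreasing (non-increasing) sequence of rationals.

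For every sufficiently large $N$ we construct one rational generating pair $X,Y$ with the following property. For every $t_0\in(0,1)$, no algorithm that halts on all rational $g$ can distinguish the case $T(g)<t_0$ from the case $\overline T(g)\ge1$ (Theorem 4.4). For this pair there is also no computable bound on the number of factors in a nearly optimal decomposition (Corollary 4.5).

For the same $N$, the values of $\overline T(g)$ over all rational data $X,Y,g$ are exactly the non-negative lower semicomputable numbers. The values of $T(g)$ include all non-negative upper semicomputable numbers (Theorem 4.3). In particular, a single rational gate can have an optimal time that is not a computable number. All these statements follow from Theorem 4.2, which prescribes $T(g)$ and $\overline T(g)$ simultaneously.

The closest earlier results concern other models. Bondar and Pechen [5] proved undecidability for digitized quantum control, where one composes operations from a finite list. Their reduction uses a state space of infinite or unbounded dimension. Ouaknine, Pouly, Sousa-Pinto and Worrell [15] proved that membership in semigroups generated by general matrix exponentials is undecidable. In our setting the group is compact, the dimension and both generators are fixed, and every element is reachable.

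We use several known ideas. The steps of a machine are given geometrically decreasing durations, as in the theory of hybrid systems [2], [7]. Arcs of one scalar function are glued at zeros of high order, as in Rubel's universal differential equation [16]. This function is a flat output [9] of a system on a sphere. The resulting trajectories are rigid in a sense close to that of [8].

The main work is to realize all this in a controllable system on $SU_N$ with a rational target. We arrange that breaking the rules of the machine shifts a certain quantum phase in one direction, while one special instruction shifts it in the other. The target prescribes zero phase. If the special instruction cannot be reached in time, the control has to obey the machine exactly. If it can, the target is an interior point of the reachable set, and so has a finite decomposition.

Our generators are specially constructed, and we do not estimate $N$. We make no claim about small $N$, generic pairs, or synthesis with a fixed positive error.

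## 1. Optimal time in $SU_N$.

Let $X,Y$ generate $su_N$, and put $W=(X+Y)/2$, $B=(X-Y)/2$. A *control* of duration $t_f$ is a measurable function $u:[0,t_f]\to[-1,1]$. Its *endpoint* is $U(t_f)$, where
$$U'=(W+uB)U,\qquad U(0)=1 .$$
The products (0.1), which we call *words*, are the endpoints of piecewise constant controls with values $\pm1$. Let $\mathcal R(s)$ be the set of endpoints of controls of duration at most $s$. This set is compact, and $\overline T(g)=\min\{s\mid g\in\mathcal R(s)\}$.

**Problem.** Given rational $X$, $Y$ and $g$, find $T(g)$ and $\overline T(g)$.

**Lemma 1.1.** For rational data, $\overline T(g)$ is lower semicomputable.

**Proof.** Cut the time into intervals of length at most $h$. On each of them replace $u$ by a $\pm1$-valued control with one switch and the same integral. This moves the endpoint by $O(h)$, with an explicit constant. Hence for rational $s\ge0$ the distance from $g$ to $\mathcal R(s)$ can be computed to any accuracy. So we can enumerate those $s$ for which it is positive, and these are the $s<\overline T(g)$. ∎

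**Lemma 1.2.** If $g$ is an interior point of $\mathcal R(s)$, then $T(g)\le s$.

**Proof.** By Krener's theorem [13], the set of words of total time less than $\epsilon$ has non-empty interior $O$. If $\epsilon$ is small and $h\in O$, then $h^{-1}g\in\mathcal R(s)$. Approximate $h^{-1}g$ by a word $h'$ of total time at most $s$, so closely that $gh'^{-1}\in O$. Then $T(g)\le s+\epsilon$. ∎

The next lemma is known; see for example [11].

**Lemma 1.3.** Let $H\subset SU_N$ be a closed connected subgroup containing $SU(E)$, where $E\subset\mathbb C^N$ and $\dim E\ge3$. Then $H$ contains the special unitary group of the span of $HE$.

**Proof.** Enlarge $E$ to a maximal subspace with $SU(E)\subset H$. The off-diagonal blocks $\mathrm{Hom}(E,E^\perp)$ form an isotypic component of the $SU(E)$-module $su_N$, of complex type. So the off-diagonal parts of elements of $\mathrm{Lie}\,H$ belong to $\mathrm{Lie}\,H$, and they form a space $\mathrm{Hom}(E,F)$ with $F\subset E^\perp$ complex. Together with $su(E)$ they generate $su(E\oplus F)$. Thus $F=0$, and $E$ is $H$-invariant. ∎

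We shall use two facts of semialgebraic geometry ([4], Section 2.6). A finite non-increasing semialgebraic function of $\rho\in(0,\frac12]$ is bounded above by a power $\rho^{-C}$. On a compact set, the distance to the zero set of a real polynomial $p$ is at most $C|p|^\gamma$ for some $\gamma>0$ (the Łojasiewicz inequality).

Below $C$ denotes positive constants that may change from line to line. For a polynomial, $\|\cdot\|$ is the largest modulus of a coefficient.

## 2. Counter machines and polynomial arcs.

A *schedule* is a pair of computable sequences of rationals
$$0<\alpha_1\le\alpha_2\le\dots\le\beta_2\le\beta_1\le1 .$$
We denote their limits by $\alpha$ and $\beta$. A schedule is given by the index $m$ of a program. By padding the program we can make $m$ as large as we wish. We always assume $m>1/\alpha_1$. Constants will never depend on the schedule or on $m$.

We use machines with finitely many counters $c_1,c_2,\ldots$ and numbered lines of five kinds:

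- *increment*: add 1 to a counter and go to a given line;
- *test*: if a counter is zero go to one line, otherwise subtract 1 and go to another;
- *choice*: go to either of two lines;
- *wait*: go to a given line (the ratio $c_2/c_1$ is called the *date* of this instruction);
- *bonus*: stay on the same line.

The first two kinds suffice for universal computation [14]. So we can fix one machine that, on input $m$, does the following for $j=1,2,\ldots$ It computes $\alpha_j$ and $\beta_j$, and executes a wait with date
$$s_j=\alpha_j-2^{-j}/m .$$
Then it chooses between passing to $j+1$ and *exiting*. To exit, it executes a wait with date $\beta_j$ and goes to its only bonus line. Thus there is one *main run*, and one *exit run* for every $j$. All runs are infinite.

A *configuration* is a vector $c=(c_0,\dots,c_{k-2})\in\mathbb C^{k-1}$ listing the line number $c_0$, the counters, and an auxiliary coordinate $c_{k-2}$. The initial configuration on input $m$ is an integer vector $c^0$. We write $c\to_s c'$ if $c_0$ is a line number and $c'$ results from $c$ by the instruction on that line. Here the counters may be complex, and the following conventions apply:

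- the zero branch of a test of $c_j$ requires $c_j=0$;
- the other branch requires $c'_{k-2}c_j=1$, and in all remaining cases $c'_{k-2}=0$;
- a wait requires $c_1s=c_2$.

This is an algebraic relation between $c,c',s$, defined over $\mathbb Q$.

We store configurations in polynomials. Every polynomial of degree exactly $k$ can be written uniquely as
$$\langle\eta,\tau,c\rangle=\eta\Big((t-\tau)^k+\sum_{j=0}^{k-2}c_j(t-\tau)^j\Big).$$
Put
$$\nu=2k+8,\qquad n=\nu+k+1,\qquad d=2n+3 .$$
For a function $y$, let $y_{[s]}$ be its Taylor polynomial of degree $k$ at $s$, and let
$$\mathrm{jet}_s\,y=\big(y(s),\dots,y^{(n-1)}(s)\big),\qquad \mu_y(s)=\max_{k+1\le j\le 2k+2}|y^{(j)}(s)| .$$
Jets are measured in the maximum norm.

An *arc* is a complex polynomial $Q$ with two *marks* $a\ne b$ in $\mathbb C$, such that $F=Q^{(k+1)}$ has the form
$$F=(t-a)^\nu(t-b)^\nu R,\qquad \deg R\le k+1 .$$
It is a *loop* if $Q_{[a]}=Q_{[b]}$, that is, if $Q=Q_{[a]}+\theta(t-a)^n(t-b)^n$. It is a *step* if for some $\sigma,\tau\in\mathbb C$
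$$b-a=\sigma^2,\quad Q_{[a]}=\langle\sigma^d,\tau,c\rangle,\quad Q_{[b]}=\langle(\sigma/2)^d,\tau,c'\rangle,\quad c\to_{a-\tau}c' . \tag{2.1}$$
It is a *bonus step* if in addition $c_0$ is the bonus line.

Let $V\subset\mathbb C^n$ be the closure of the set of jets of all loops and steps. Both classes are invariant under translation, so it does not matter at which point the jets are taken. Define $V_0\subset V$ in the same way, omitting the bonus steps.

As closures of constructible sets, $V$ and $V_0$ are algebraic, and they are defined over $\mathbb Q$. Since $d$ is odd, both are symmetric about the origin. Counting the parameters of an arc gives
$$\dim V\le2k+5<n-2. \tag{2.2}$$

We first show that a jet determines its arc. The proof uses the Wronskian argument familiar from the Mason–Stothers theorem.

**Lemma 2.1.** Let $s\in[0,1]$ and $0<\rho\le\frac12$.

(a) If an arc satisfies $|\mathrm{jet}_sQ|\le1/\rho$ and $\mu_Q(s)\ge\rho$, then $\|Q\|\le\rho^{-C}$.

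(b) If two arcs $Q,\tilde Q$ satisfy these conditions, then
$$\|Q-\tilde Q\|\le\rho^{-C}\max_{j\le n-2}|(Q-\tilde Q)^{(j)}(s)| .$$

(c) Every arc satisfies $\|F\|\cdot\min(1,|s-a|,|s-b|)^{2n}\le C\mu_Q(s)$.

**Proof.** We may take $s=0$. If $0$ is a mark then $\mu_Q(0)=0$, and there is nothing to prove. Otherwise rescale $R$ so that $F=A^\nu R$ with $A=(1-t/a)(1-t/b)$. Then $R\equiv FA^{-\nu}$ modulo $t^{k+2}$, which gives (c).

(a) By semialgebraicity it suffices to bound $\|Q\|$ for fixed $\rho$. By (c), we only have to exclude a sequence of such arcs with $|a|\le|b|$ and $a\to0$. Write
$$F(at)=\lambda G(t),\qquad G=(1-t)^\nu(1-ta/b)^\nu R_1,\quad \|R_1\|=1,\quad\lambda>0 .$$
From $\mu_Q(0)\ge\rho$ we get $\lambda\ge\rho|a|^{k+1}/C$. The coefficients of $F$ of degree less than $\nu$ are bounded. Hence the coefficients of $G$ in degrees $k+2,\dots,\nu-1$ tend to zero.

A subsequence of the $G$ therefore has a non-zero limit of the form
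$$G_\infty=A_\infty^\nu R_\infty=H+O(t^\nu),\qquad \deg H\le k+1,$$
where $A_\infty(0)=1$ and $A_\infty(1)=0$. Here $H\ne0$, because $\deg R_\infty\le k+1$. The Wronskian $G_\infty'H-G_\infty H'$ vanishes to order at least $\nu-1$ at $0$. It equals $A_\infty^{\nu-1}$ times a polynomial of degree at most $2k+3<\nu-1$, so it is zero. Thus $G_\infty$ is proportional to $H$. This is impossible, since $G_\infty$ vanishes to order at least $\nu$ at $1$.

(b) Let $\Delta$ be the maximum on the right side, and put $H=\tilde F-F$. By (a), all four marks are at distance at least $\rho^{C}$ from $0$, since $\mu$ vanishes at a mark. We have
$$F'H-FH'=F'\tilde F-F\tilde F'=(A\tilde A)^{\nu-1}S,\qquad\deg S\le2k+5 .$$
The coefficients of the left side up to degree $2k+5$ involve only the derivatives of $Q-\tilde Q$ of order at most $3k+7=n-2$. Dividing power series, we get $\|S\|\le\rho^{-C}\Delta$. Hence $\|F'H-FH'\|\le\rho^{-C}\Delta$.

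On polynomials of degree at most $2n$, consider the linear map
$$H\mapsto\big(F'H-FH',\,H(0),\dots,H^{(k+1)}(0)\big).$$
It is injective whenever one of $F(0),\dots,F^{(k+1)}(0)$ is non-zero. By compactness and semialgebraicity, its inverse has norm at most $\rho^{-C}$ for the $F$ under consideration. This proves (b). ∎

**Corollary 2.2.** (a) If $Q$ is a bonus step with $0\le a<s<b\le1$ and $F(s)\ne0$, then $\mathrm{jet}_sQ\notin V_0$.

(b) There are arbitrarily small $\ell,\theta>0$ and a point $s\in(0,\ell)$ such that the jet of $\theta t^n(t-\ell)^n$ at $s$ is a smooth point of $V$.

**Proof.** Let $Q$ be an arc with $0\le a<s<b\le1$ and $F(s)\ne0$. Suppose $\mathrm{jet}_sQ_i\to\mathrm{jet}_sQ$ for some arcs $Q_i$. By Lemma 2.1, $Q_i\to Q$, and along a subsequence the marks of $Q_i$ tend to $a,b$ in one of the two orders.

(a) Comparing the leading coefficients of $Q_{[a]}$ and $Q_{[b]}$, we see that the $Q_i$ are eventually not loops, and that for steps the order is not reversed. The line numbers of the steps $Q_i$ then converge to the bonus line, so they eventually equal it.

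(b) Let $Q=\theta t^n(t-\ell)^n$. The $Q_i$ cannot be steps, since we would have both $|\sigma_i|^2\to\ell$ and $\sigma_i^d\to0$. So near $\mathrm{jet}_sQ$ the set $V$ coincides with the closure of the jets of loops. This closure is $\mathbb C^{k+1}\times V'$, where $V'$ is an irreducible variety parametrized by $\theta,\ell,s$. Any non-empty open set of real parameters has Zariski dense image in $V'$, and therefore gives a smooth point with $F(s)\ne0$. ∎

A *trajectory* is a real function $y$ on $[0,t_f]$, $t_f\le1$, such that $y^{(n-1)}$ is Lipschitz and the derivatives of orders $0,\dots,n$ are bounded by a fixed constant $C_0$. We write $f=y^{(k+1)}$. A trajectory is *$\epsilon$-legal* if
$$\mu_y(0)=0,\qquad|\mathrm{jet}_{t_f}y|<\epsilon,\qquad \mathrm{dist}(\mathrm{jet}_ty,V)<\epsilon\ \text{ for all }t .$$
It is *legal* if this holds for all $\epsilon>0$. For an $\epsilon$-legal $y$ we choose, for every $t$, a loop or step $Q_t$ with $|\mathrm{jet}_t(y-Q_t)|<\epsilon$.

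**Proposition 2.3.** There is a constant $L$ with the following property. Let $\rho$ be small, $\epsilon\le\rho^L$, and let $y$ be $\epsilon$-legal. Then the set $\{|f|\ge\rho\}$ is covered by disjoint intervals $I$ that depend only on $y$ and $\rho$. Each $I$ meets this set, has length at least $\rho/C$, and has $|f|\le\rho$ at its ends. Moreover, if $t\in I$ and $|f(t)|\ge\rho$, then:

(a) $|y-Q_t|\le\epsilon^{1/4}$ on $I$;

(b) the marks of $Q_t$ are within $\rho^d$ of the two ends of $I$, in some order, and the Taylor polynomials of degree $k$ of $Q_t$ at the marks are within $\rho^d$ of those of $y$ at the corresponding ends.

**Proof.** Put $\rho_1=\rho^{L_1}$. We shall choose $L_1$ first, and then $L\gg L_1$. Let the $I$ be those components of $\{\mu_y>\rho_1\}$ that meet $\{|f|\ge\rho\}$. We have $\mu_y=\rho_1$ at their ends, and $|I|\ge\rho/C$ because $f$ is Lipschitz.

By Lemma 2.1(a), $\|Q_s\|\le\rho_1^{-C}$ for $s\in\bar I$. Let $s,s'\in\bar I$ and $|s-s'|\le\sqrt\epsilon$. Taylor's formula for $y-Q_{s'}$ at $s'$ gives
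$$|(y-Q_{s'})^{(j)}(s)|\le\rho_1^{-C}\epsilon\qquad(j\le n-2).$$
Applying Lemma 2.1(b) at $s$, we get $\|Q_s-Q_{s'}\|\le\rho_1^{-C}\epsilon$. Adding $O(\epsilon^{-1/2})$ such inequalities gives $\|Q_s-Q_t\|\le\rho_1^{-C}\sqrt\epsilon$ for all $s\in\bar I$. For large $L$ we conclude that
$$|\mathrm{jet}_s(y-Q_t)|\le\epsilon^{1/4}\le\rho_1\qquad(s\in\bar I).$$
This proves (a), and shows that $\mu_{Q_t}\le2\rho_1$ at the ends of $I$.

Since $|f(t)|\ge\rho$, we have $\|Q_t^{(k+1)}\|\ge\rho/C$ and $\|Q_t\|\le\rho^{-C}$, with constants independent of $L_1$. By Lemma 2.1(c), each end of $I$ is within $C(\rho_1/\rho)^{1/(2n)}$ of a mark. For large $L_1$ these two marks are different, because $|I|\ge\rho/C$, and (b) follows. ∎

We say that a trajectory has an *admissible start* in either of two cases:

(i) $\mathrm{jet}_0\,y=0$;

(ii) $\mathrm{jet}_0\,y=\mathrm{jet}_0\langle\sigma_0^d,0,c^0\rangle$ and $t_f<\beta$, where $c^0$ and $\beta$ belong to a schedule with index $m$, and $0<\sigma_0\le1/m$.

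**Proposition 2.4.** There is $\gamma>0$ such that the following holds for all trajectories with an admissible start.

(a) If $y$ is $\epsilon$-legal, then $\min\big(|f(t)|,\ \mathrm{dist}(\mathrm{jet}_ty,V_0)\big)\le C\epsilon^\gamma$ for all $t$.

(b) If $y$ is legal, then it is a polynomial near each point where $f\ne0$. In case (ii), moreover, $f\not\equiv0$ and $t_f\ge\alpha$.

**Proof.** We may assume that $\rho=\epsilon^{1/L}$ is small. In each interval $I$ of Proposition 2.3 select any point $t$ with $|f(t)|\ge\rho$, and attach the arc $Q_t$ to $I$.

*Steps go forward.* Suppose that the mark $a$ of an attached step is near the right end of $I$. Then $\sigma^2=-|I|+O(\rho^d)$. Since $d$ is odd, $|\mathrm{Im}\,\sigma^d|\ge\rho^{d/2}/C$. But $\sigma^d$ is within $\rho^d$ of a coefficient of a Taylor polynomial of $y$, which is real. This is a contradiction.

*Consecutive steps match.* Number the attached steps from left to right by $i=0,\dots,l-1$. Let $P_i^-$ and $P_i^+$ be their Taylor polynomials at $a$ and $b$. Put $P_{-1}^+=y_{[0]}$ and $P_l^-=y_{[t_f]}$.

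The derivative of $y_{[s]}$ with respect to $s$ is $f(s)(t-s)^k/k!$, which is $O(\rho)$ outside the intervals. There are at most $C/\rho$ intervals carrying loops, and across each of them $y_{[s]}$ changes by at most $2\rho^d$. Hence
$$\|P_i^--P_{i-1}^+\|\le C\rho\qquad(0\le i\le l). \tag{2.3}$$
Put $\sigma_i=2^{-i}\sigma_0$, with $\sigma_0=0$ in case (i). By (2.1) and (2.3), the coefficient of $t^k$ in $P_i^-$ is $\sigma_i^d+O(\rho)$. In particular
$$\sigma_l^d\le C\rho. \tag{2.4}$$
Fix a small $\lambda>0$. Call step $i$ *early* if $\sigma_i\ge\rho^\lambda$, and *late* otherwise. A late step has $|b-a|\le C\rho^{2\lambda}$, so $|f|\le C\rho^{2\lambda}$ on its interval. In case (i) all steps are late.

*Early steps follow a run of the machine.* The coordinates $\tau,c$ of $\langle\eta,\tau,c\rangle$ are polynomials in its coefficients and in $1/\eta$. All the $P_i^\pm$ are bounded. So for an early step these coordinates are at most $\rho^{-C\lambda}$, and by (2.3) they change by at most $\rho^{1-C\lambda}$ between $P_{i-1}^+$ and $P_i^-$.

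A step preserves $\tau$ and adds constants to the counters, and there are $O(\log(1/\rho))$ early steps. Therefore, as long as the preceding steps have followed a run on input $m$, we have $|\tau|\le\rho^{1/2}$, and the line number and the counters are within $\rho^{1/2}$ of their values in that run.

The next early step then has the correct line number. If it takes the zero branch of a test, the true counter is zero. If it takes the other branch, then $|c_j|=1/|c'_{k-2}|\ge\rho^{C\lambda}>\rho^{1/2}$, so the true counter is not zero. This completes the induction.

*Dates are respected.* For an early wait, $a=\tau+c_2/c_1$ is within $C\rho^{1/2}$ of the true date, while $|I|\ge\rho^{2\lambda}/4$. So $t_f$ exceeds this date. Since $t_f<\beta\le\beta_j$, no early step is the wait of an exit. Consequently no early step is a bonus step.

To prove (a), let $|f(t)|>C\rho^{2\lambda}$, and select this $t$ in its interval. Then $Q_t$ is a loop or an early step, so $\mathrm{dist}(\mathrm{jet}_ty,V_0)<\epsilon$.

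Now let $y$ be legal. Letting $\epsilon\to0$ with $\rho$ fixed in Proposition 2.3(a), we see that $y$ is a polynomial on each $I$. In case (ii), $f\not\equiv0$ because $y_{[0]}\ne0=y_{[t_f]}$. By (2.4), the number of early steps tends to infinity as $\rho\to0$. For each $j$, every sufficiently long initial segment of a run contains either the wait with date $s_j$ or the wait of an exit. Hence $t_f>s_j$ for all $j$, and $t_f\ge\alpha$. ∎

Conversely, every run can be carried out on time.

**Lemma 2.5.** Let $0<\sigma_0\le1/m$ and $0\le t_1\le\alpha_1-2/m$. For every run on input $m$ there is a real function $y$ on an interval $[t_1,t_2]$ that consists of the steps of this run and of pauses, during which $f=0$. It satisfies
$$\mathrm{jet}_{t_1}y=\mathrm{jet}_{t_1}\langle\sigma_0^d,0,c^0\rangle,\qquad \mathrm{jet}_{t_2}y=0 .$$
Its jet is Lipschitz, and its derivatives up to order $n$ are $O(m^{-2})$. The steps have total length at most $2/m^2$. For the main run $t_2=\alpha$, and for the $j$-th exit run $t_2\le\beta_j+2^{-j}/m$.

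**Proof.** Let $c^0,c^1,\ldots$ be the run, and $\sigma_i=2^{-i}\sigma_0$. Give step $i$ an interval of length $\sigma_i^2$. Start a wait at its date, and any other step as soon as possible.

This can be done. The first date is at least $t_1+1/m$, and all steps together take time at most $\frac43m^{-2}\le1/m$. The steps from the wait with date $s_j$ onwards take time at most $\frac43 4^{-j}m^{-2}<2^{-j-1}/m$, whereas $s_{j+1}-s_j$ and $\beta_j-s_j$ are at least $2^{-j-1}/m$. The intervals accumulate at a point $t_2$ with the stated properties.

Before step $i$ let $y$ be $P_i=\langle\sigma_i^d,0,c^i\rangle$. On the step let it be the Hermite interpolant of degree at most $2n-1$ joining the jets of $P_i$ and $P_{i+1}$. This is an arc satisfying (2.1). We have $|c^i|\le C(m+i)\le C/\sigma_i$. So the derivatives of the interpolant up to order $n$ are $O(\sigma_i^{d-1-2n})=O(\sigma_i^2)$ on the step. ∎

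## 3. A pair of generators of $su_N$.

We begin with a system on the unit sphere of $\mathbb R^{n+1}$. Write $x=(x_0,\psi)$ and $x_*=e_0$, and put $a\wedge b=ab^T-ba^T$. Consider
$$x'=(A_0+uB_0)x,\qquad A_0=\sum_{j=1}^{n-1}e_{j+1}\wedge e_j,\qquad B_0=e_1\wedge e_0, \tag{3.1}$$
and let $K(t)\in SO_{n+1}$ be its fundamental solution. Set $y=x_n$. Define polynomials by $\pi_0=1$, $\pi_1=s$ and $\pi_{j+1}=s\pi_j+\pi_{j-1}$. Then (3.1) gives
$$x_{n-j}=\pi_j(\partial)y\quad(j<n),\qquad ux_0=\pi_n(\partial)y. \tag{3.2}$$

Thus $\psi(t)$ and $\mathrm{jet}_ty$ are related by a unimodular integer matrix. We use it to regard $V$ and $V_0$ as sets of vectors $\psi$, and $f$ as a linear function of $\psi$. Every solution of duration at most 1 gives a trajectory $y$, with a constant $C_0$ that depends only on $n$. Conversely, let $y$ have a Lipschitz jet and small derivatives up to order $n$. Then (3.2), with $x_0=\sqrt{1-|\psi|^2}$, defines a control $u[y]$ that produces $y$.

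Put $y_1=t^n(t-\ell)^n$. A *free loop* is the control $u[\theta y_1]$ on $[0,\ell]$, where $0<\ell<1$ and $|\theta|<\theta_0$. We fix $\theta_0$ so small that $|u|,|\psi|\le\frac12$. A *chain* is a concatenation of free loops. At the end of a chain, $K$ belongs to the stabilizer $SO_n$ of $x_*$.

**Lemma 3.1.** The final values of $K$ over all chains are dense in $SO_n$.

**Proof.** Their closure is a compact semigroup in a group, hence a group. Its Lie algebra $\mathfrak h$ contains $A_0$, as we see by taking $\theta=0$.

A free loop equals $\theta u_1+O(\theta^3)$, where $u_1=\pi_n(\partial)y_1\ne0$. Put $b(t)=\exp(-tA_0)e_1$ and $\chi(t)=\int_0^tu_1b$. Since the loop returns to $x_*$, we have $\chi(\ell)=0$. On $\mathbb R^n$, the expansion in iterated integrals gives
$$\exp(-\ell A_0)K(\ell)=1-\frac{\theta^2}2\int_0^\ell\chi'\wedge\chi\,dt+O(\theta^3).$$
So the integral belongs to $\mathfrak h$.

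Write $\chi=hb+\varrho$, where $h=\int_0^tu_1$ and $\varrho'=-hb'$. Then $\chi'\wedge\chi=h'\,b\wedge\varrho$, and $b\wedge\varrho$ vanishes at both ends. Integration by parts and the Cauchy–Schwarz inequality give
$$\int\chi'\wedge\chi=\int h^2\,b\wedge b'-\int h\,b'\wedge\varrho=\big(e_2\wedge e_1+O(\ell)\big)\int h^2 .$$
Letting $\ell\to0$, we get $so_2\subset\mathfrak h$. If $so_j\subset\mathfrak h$ and $2\le j<n$, subtract from $A_0$ its terms in $so_j$ and take the bracket with $e_j\wedge e_{j-1}$. This gives $\pm e_{j+1}\wedge e_{j-1}$, so $so_{j+1}\subset\mathfrak h$. ∎

Next we turn the condition $\psi\in V$ into a linear one. For even $D$ let
$$\mathcal H_0=(\mathbb C^{n+1})^{\otimes D},\qquad w(x)=x^{\otimes D},\qquad w_*=w(x_*).$$
We keep the notation $K,A_0,B_0$ for the induced operators on $\mathcal H_0$. Hermitian products are linear in the second argument.

Let $\mathbf V\subset\mathbb P^n$ be the closure of the set of points $[x]$ with $x\in\mathbb C^{n+1}$, $\sum x_j^2=1$ and $\psi\in V$. Let $\Pi$ be the orthogonal projection whose kernel is the span of all $w(x)$ with $[x]\in\mathbf V$. Its entries lie in $\mathbb Q$.

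**Lemma 3.2.** Let $D$ be sufficiently large. If $w\in\mathcal H_0$ satisfies $u(t)\Pi K(t)w=0$ almost everywhere along every chain, then $w\in\mathbb Cw_*$.

**Proof.** Let $K_1$ be the value of $K$ at the point of the free loop given by Corollary 2.2(b). On this loop $u\ne0$ almost everywhere. Preceding the loop by an arbitrary chain and using Lemma 3.1, we get $\Pi K_1hw=0$ for all $h\in SO_n$. So $w$ is a symmetric tensor, and it is annihilated by the degree $D$ part of the ideal
$$\mathcal I=\sum_{h\in SO_n}I\big(h^{-1}K_1^{-1}\mathbf V\big).$$

The zero set of $\mathcal I$ contains $[x_*]$ and is invariant under $SO_n(\mathbb C)$. Every other orbit of this group in $\mathbb P^n$ has dimension at least $n-2$. By (2.2), the zero set is the single point $[x_*]$.

Since $V=-V$, the germ of $\mathbf V$ at $[K_1x_*]$ is isomorphic to the germ of $V$ at a smooth point. So some element of $\mathcal I$ has a non-zero differential at $[x_*]$. The group $SO_n$ acts irreducibly on the cotangent space, so these differentials span it. Hence $\mathcal I$ defines the reduced point $[x_*]$, and it agrees with $(x_1,\dots,x_n)$ in all large degrees. ∎

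The ideals of $V$ and $V_0$ have generators over $\mathbb Q$, each of which is even or odd. Let $p$ and $p_0$ be the sums of their squares. These are even polynomials in $\psi$, whose real zeros are the real points of $V$ and $V_0$. On the real unit ball we have, for some $0<\gamma_1\le1$,
$$\mathrm{dist}(\psi,V)\le Cp^{\gamma_1},\qquad f^2p_0\le C\min\big(|f|,\mathrm{dist}(\psi,V_0)\big). \tag{3.3}$$
Fix an integer $M\ge3/(2\gamma\gamma_1)$. Then fix an even $D$ as in Lemma 3.2 that exceeds the degrees of $p$ and $(f^2p_0)^M$.

On the sphere, an even polynomial of degree at most $D$ is a linear function of $w(x)$. For $p$ this linear function vanishes on $\ker\Pi$, so $p(\psi)\le C|\Pi w(x)|$. Choose a vector $q\in\mathcal H_0$ with entries in $\mathbb Q$, proportional to a small rational $\kappa>0$, such that $|q|\le1$ and
$$\langle q,w(x)\rangle=\kappa\,(f^2p_0)^M .$$
For a solution of (3.1) put
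$$\omega(t)=w(x(t)),\qquad E_1=\|\Pi\omega\|_{L^2},\qquad E_2=\|\langle q,\omega\rangle\|_{L^2}.$$

**Lemma 3.3.** For sufficiently small $\kappa$ the following holds. If $y$ has an admissible start and $|\psi(t_f)|\le E_1+E_2$, then $E_2\le E_1/3$.

**Proof.** The function $p(\psi(t))$ is Lipschitz and vanishes at $t=0$. So its maximum is at most $C\|p\|_{L^2}^{2/3}\le CE_1^{2/3}$. Also $E_1+E_2\le2$. By (3.3), $y$ is $\epsilon$-legal for every $\epsilon>C(E_1+E_2)^{2\gamma_1/3}$. Proposition 2.4(a), (3.3) and the choice of $M$ give $E_2\le\kappa C(E_1+E_2)$, with $C$ independent of $\kappa$. Take $\kappa C\le\frac14$. ∎

We can now define the generators. Take any $r\ge\dim\mathcal H_0$, and let $Z$ have an orthonormal basis $z_0,\dots,z_r$. We work in $\mathbb C^N=\mathcal H_0\oplus Z$, so every sufficiently large $N$ occurs. Operators on $\mathcal H_0$ are extended by zero. Put $X=W+B$ and $Y=W-B$, where
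$$W=A_0+i\sum_{j=0}^r\Omega_jz_jz_j^*-i\delta(\Pi-qq^*),$$
$$B=B_0+\delta\sum_{j=1}^r\big(z_j(\xi_j+z_0)^*-(\xi_j+z_0)z_j^*\big).$$
The numbers $\delta>0$ and $\Omega_1,\dots,\Omega_r$, and the vectors $\xi_j$ in the range of $\Pi$, will be chosen over $\mathbb Q$. The number $\Omega_0$ is determined by $\mathrm{tr}\,W=0$. Then $X$ and $Y$ are rational elements of $su_N$.

The next lemma shows that $\Pi$ and $q$ shift the phase in opposite directions.

**Lemma 3.4.** Let $\Psi'=(W+uB)\Psi$ and $\Psi(t')=\omega(t')$. For an earlier or later time $t''$, let $\Lambda$ be the integral of $|\Pi\omega|+|\langle q,\omega\rangle|$ over the interval between $t'$ and $t''$. Then at time $t''$
$$|\Psi-\omega|\le C\delta\Lambda,\qquad \mathrm{Im}\langle\omega,\Psi\rangle=-\delta\int_{t'}^{t''}\big(|\Pi\omega|^2-\langle q,\omega\rangle^2\big)dt+O(\delta^2\Lambda^2).$$
The constants do not depend on $\delta$.

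**Proof.** Write $W+uB=A_0+uB_0+i\sum\Omega_jz_jz_j^*+\delta\mathcal N$. The operator $\mathcal N$ is skew-hermitian, and
$$\mathcal N\omega=-i\big(\Pi\omega-\langle q,\omega\rangle q\big)+u\sum_j\langle\xi_j,\Pi\omega\rangle z_j .$$
We have $(\Psi-\omega)'=(W+uB)(\Psi-\omega)+\delta\mathcal N\omega$, which gives the first estimate. The second follows by integrating
$$\langle\omega,\Psi\rangle'=\delta\langle\omega,\mathcal N\omega\rangle-\delta\langle\mathcal N\omega,\Psi-\omega\rangle .\qquad ∎$$

In particular $\Psi=\omega$ as long as $\psi$ stays in $V_0$. So the endpoint $U_\Gamma$ of a chain $\Gamma$ belongs to the stabilizer $G_*=SU(w_*^\perp)$ of $w_*$.

**Proposition 3.5.** One can choose $\Omega_j$ and $\xi_j$ ($1\le j\le r$) so that for all sufficiently small $\delta>0$ the endpoints of chains are dense in $G_*$, and $X,Y$ generate $su_N$.

**Proof.** A chain, a real number $\Omega$ and a vector $\xi$ over $\mathbb Q$ in the range of $\Pi$ define a functional on $\mathcal H_0$:
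$$w\mapsto\int e^{-i\Omega t}u(t)\langle\xi,K(t)w\rangle\,dt .$$
By Lemma 3.2 and uniqueness of the Fourier transform, the common kernel of these functionals is $\mathbb Cw_*$. Choose $r$ of them, $\Phi_j$ with data $(\Gamma_j,\Omega_j,\xi_j)$, that have the same common kernel.

This condition is open in $\Omega_1,\dots,\Omega_r$. So we may take these numbers rational and such that, at $\delta=0$, each $i\Delta_j=i(\Omega_j-\Omega_0)$ is a simple eigenvalue of $\mathrm{ad}\,W$ on complex matrices and is not a root of $\pi_n$. This excludes only finitely many hyperplanes, and it persists for small $\delta$.

The closure $H$ of the set of endpoints is a connected subgroup of $G_*$. Its Lie algebra contains $W$. Differentiating a free loop at $\theta=0$, we see that it also contains
$$\int_0^\ell u_1(t)\,\mathrm{Ad}\big(\exp((\ell-t)W)\big)B\,dt. \tag{3.4}$$
The component of (3.4) in the $i\Delta_j$-eigenspace of $\mathrm{ad}\,W$ is
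$$\delta\,\pi_n(i\Delta_j)\Big(\int_0^\ell y_1e^{i\Delta_j(\ell-t)}dt\Big)z_jz_0^* .$$
It is non-zero for small $\ell$, because $y_1$ has constant sign. So the complexified Lie algebra of $H$ contains all $z_jz_0^*$ and their adjoints. Hence $SU(Z)\subset H$.

For $w\in\mathcal H_0$, first order perturbation in $\delta$ gives
$$|\langle z_j,U_{\Gamma_j}w\rangle|=\delta|\Phi_j(w)|+O(\delta^2|w|).$$
So for small $\delta$ the space $Z$ and the vectors $U_{\Gamma_j}^{-1}z_j$ span $w_*^\perp$. By Lemma 1.3, $H=G_*$.

Finally, $Bw_*=B_0w_*$ is a non-zero vector orthogonal to $w_*$. By Lemma 1.3 again, the exponentials of $X$ and $Y$ generate a dense subgroup of $SU_N$. The Lie algebra generated by $X$ and $Y$ is then a non-zero ideal, so it is $su_N$. ∎

**Proposition 3.6.** Let $\delta$ be sufficiently small. Suppose that a control has endpoint $U$, that the corresponding $y$ has an admissible start, and that $U\omega(0)=e^{i\varphi}w_*$. Then either $\sin\varphi<0$, or $y$ is legal.

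**Proof.** The component of $\omega(t_f)$ orthogonal to $w_*$ has norm $(1-x_0(t_f)^{2D})^{1/2}\ge|\psi(t_f)|$. By Lemma 3.4,
$$|\psi(t_f)|\le C\delta(E_1+E_2)\le E_1+E_2 .$$
Lemma 3.3 gives $E_2\le E_1/3$. Then Lemma 3.4 gives
$$x_0(t_f)^D\sin\varphi\le-\delta(E_1^2-E_2^2)+C\delta^2(E_1+E_2)^2\le-\tfrac12\delta E_1^2 .$$
If $E_1>0$, then $\sin\varphi<0$, since $D$ is even. If $E_1=0$, then $\psi(t)\in V$ for all $t$ and $\psi(t_f)=0$, so $y$ is legal. ∎

From now on we fix $X$ and $Y$ satisfying Propositions 3.5 and 3.6.

## 4. Optimal times of rational gates.

A run of the machine tells us where one vector goes, but a target prescribes the whole matrix. We use a short chain to adjust the rest of it.

For a real unit vector $w$ near $w_*$, let $R(w)$ be the reflection in $w_*^\perp$ followed by the reflection in $(w+w_*)^\perp$. Then $R(w)\in SU_N$ depends rationally on $w$, $R(w)w_*=w$, and $R(w_*)=1$.

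**Proposition 4.1.** For every $t_0\in(0,1)$ there are $t_1\in(0,t_0)$, a rational $g_*\in G_*$, a neighbourhood $O$ of $g_*$ in $SU_N$ and a constant $C_*$ with the following property.

Let $P$ be a sufficiently small real polynomial of degree at most $k$. Let $w^-$ and $w^+$ be the vectors $w(x)$, $x_0>0$, that correspond to $\mathrm{jet}_0P$ and $\mathrm{jet}_{t_1}P$. Then $U\in O$ is the endpoint of a control of duration $t_1$ in each of the following cases:

(a) $Uw^-=w^+$;

(b) $\mathrm{Im}\langle w^+,Uw^-\rangle<-C_*|Uw^--w^+|^2$.

**Proof.** Consider a chain $\Gamma$ with parameters $(\ell_i,\theta_i)$, and add a constant $v_i$ to the control on its $i$-th loop. Let $\mathfrak a(\Gamma)$ be the span of the derivatives $(\partial U)U^{-1}$ with respect to the $\theta_i$, at $v=0$. Let $\mathfrak b(\Gamma)$ be the span of the derivatives with respect to both the $\theta_i$ and the $v_i$. If $\Gamma\Gamma'$ denotes $\Gamma'$ followed by $\Gamma$, then
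$$\mathfrak a(\Gamma\Gamma')=\mathfrak a(\Gamma)+\mathrm{Ad}(U_\Gamma)\,\mathfrak a(\Gamma').$$
So the sum $\mathfrak a$ of all the $\mathfrak a(\Gamma)$ is invariant under $G_*$. Moreover, if $\dim\mathfrak a(\Gamma)$ is maximal, then $\mathfrak a(\Gamma)\supset\mathrm{Ad}(U_\Gamma)\mathfrak a=\mathfrak a$. The same holds for the sum $\mathfrak b$ of the $\mathfrak b(\Gamma)$.

The space $\mathfrak a$ contains (3.4), so it is a non-zero ideal of $\mathrm{Lie}\,G_*$, and hence equals it. Taking $\theta=0$ and $\ell\to0$, we get $B\in\mathfrak b$. Therefore $\mathfrak bw_*$ contains the real span of $G_*Bw_*$, which is $w_*^\perp$.

By concatenation we find a chain with $\mathfrak a(\Gamma)=\mathfrak a$ and $\mathfrak b(\Gamma)=\mathfrak b$. By analyticity, these equalities hold for an open dense set of the parameters $(\ell_i,\theta_i)$. So we may assume that the chain is short. Precede it by a pause $u=0$, so that the total duration is $t_1<t_0$. Rational matrices are dense in $G_*\cong SU_{N-1}$, so after a small change of the $\theta_i$ the endpoint $g_*$ is rational.

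Now let $y$ be $P$ plus the loops of this chain. Take the control $u[y]$, add $v_i$ on the $i$-th loop, and add a constant $s$ on the initial pause. Its endpoint depends smoothly on $(\theta,v,s,P)$.

For $U$ near $g_*$ put $\tilde U=R(w^+)^{-1}UR(w^-)$. We use local coordinates $(h,z,\phi)$, where $h\in G_*$ is the image of $\tilde U$ under a smooth retraction, $z$ is the component of $\tilde Uw_*$ orthogonal to $w_*$, and
$$\phi=\mathrm{Im}\langle w_*,\tilde Uw_*\rangle=\mathrm{Im}\langle w^+,Uw^-\rangle .$$
If $v=0$ and $s=0$, the jet of $y$ stays in $V_0$, so $z=0$ and $\phi=0$.

Restrict the variations of $\theta$ and $v$ to subspaces on which $\theta\mapsto h$ and $v\mapsto z$ have invertible differentials. By the implicit function theorem we can prescribe $(h,z)$ near $(g_*,0)$, with $\theta$ and $v$ smooth functions of $(h,z,s,P)$. By uniqueness, $v=0$ when $z=0$ and $s=0$. This proves (a).

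It remains to find the range of the resulting function $\phi(h,z,s,P)$. For $s=0$ we have $v=O(|z|)$, so $x(t)$ is within $O(|z|)$ of the solution with $v=0$. By Lemma 3.4, at time $t_1$ we have $\Psi-\omega=O(|z|)$ and $\mathrm{Im}\langle\omega,\Psi\rangle=O(|z|^2)$. The vector $w^+-\omega$ is real and is $O(|z|)$. Hence
$$|\phi(h,z,0,P)|\le C_*|z|^2 .$$

Next fix a small $s\ne0$ and take $(h,z,P)=(g_*,0,0)$. On the initial pause the control equals $s$. There the trajectory is the restriction of a bounded analytic function on $\mathbb R$, with zero jet at $0$ and $n$-th derivative $s$. It is not a polynomial, so it is not legal, by Proposition 2.4(b). Proposition 3.6 gives $\phi<0$.

By continuity, $\phi\le-\phi_1<0$ for this $s$ and all $(h,z,P)$ near $(g_*,0,0)$. Varying $s$, we obtain every value of $\phi$ in $[-\phi_1,-C_*|z|^2]$. Since $|z|\le|Uw^--w^+|$, this proves (b) for sufficiently small $O$ and $P$. ∎

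We can now prove the main result.

**Theorem 4.2.** For every sufficiently large $N$ there are rational $X,Y$ generating $su_N$ with the following property. For every $t_0\in(0,1)$ there are an interval $J=[a,b]\subset(0,t_0)$, with $a<b$ rational, and an algorithm which, given a program for a schedule with all terms in $J\cup\{1\}$, produces a rational $g\in SU_N$ with
$$\min(\overline T(g),1)=\alpha,\qquad\min(T(g),1)=\beta .$$
The second equality remains true if the $C_i$ in (0.1) may be arbitrary convex combinations of $X$ and $Y$.

**Proof.** Take $t_1,g_*,O$ from Proposition 4.1. Choose $t_3\in(t_1,t_0)$ so close to $t_1$ that $U^{-1}g\in O$ for all $U\in\mathcal R(t_3-t_1)$ and all $g$ sufficiently near $g_*$. Choose $J\subset(t_1,t_3)$. We pad the given program so that its index satisfies $m\ge m_0$, where the constant $m_0$ does not depend on the schedule.

*The target.* Let $\psi^0$ be the integer vector corresponding to $\mathrm{jet}_0\langle1,0,c^0\rangle$, so that $|\psi^0|\le Cm$. Put
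$$\zeta=\frac1{2m^{d}},\qquad\eta=\frac{2\zeta}{1+\zeta^2|\psi^0|^2},\qquad x(0)=\Big(\frac{1-\zeta^2|\psi^0|^2}{1+\zeta^2|\psi^0|^2},\ \eta\psi^0\Big).$$
Then $x(0)$ is a rational unit vector. It corresponds to the jet at $0$ of $P=\langle\sigma_0^d,0,c^0\rangle$, where $\sigma_0=\eta^{1/d}\le1/m$. With $w^-=w(x(0))$, define
$$g=g_*R(w^-)^{-1}.$$
This matrix is rational, it is computable from $m$, and $gw^-=w_*$. As $m\to\infty$ we have $P\to0$ and $g\to g_*$.

*Lower bounds.* Suppose that a control of duration $t_f<\beta$ has endpoint $g$. The trajectory $y$ issuing from $x(0)$ has an admissible start. By Proposition 3.6 with $\varphi=0$, it is legal. By Proposition 2.4(b), $t_f\ge\alpha$, and $y$ is a non-constant polynomial on some interval.

Where $u$ is constant, $y$ is the restriction of a bounded analytic function on $\mathbb R$. So the control is not piecewise constant. Since $\alpha\le\beta$, we conclude that $\overline T(g)\ge\alpha$ and $T(g)\ge\beta$. The latter bound also holds when convex combinations are allowed.

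*The main run.* Let $\alpha<1$, so that $\alpha\in J$. Take the function $y$ of Lemma 2.5 for the main run, and let $U_2$ be the endpoint of the control $u[y]$ on $[t_1,\alpha]$. The jet of $y$ stays in $V_0$, so $U_2w^+=w_*$. Then $U_2^{-1}g\in O$ satisfies condition (a) of Proposition 4.1. Hence $\overline T(g)\le\alpha$.

*The exit runs.* Let $\beta<1$, so that $\beta_j\in J$ for all large $j$. Take $y$ on $[t_1,t_2]$ for the $j$-th exit run, and let $U_2$ be the endpoint of $u[y]$. For large $m_0$ we have $t_2\le t_3$, so $U=U_2^{-1}g\in O$.

Along this run $\Pi\omega=0$. The function $\langle q,\omega\rangle$ vanishes outside the bonus steps, and $E_2>0$ by Corollary 2.2(a). The bonus steps have total length at most $2/m^2$, so $\Lambda^2\le2E_2^2/m^2$.

Apply Lemma 3.4 backwards, starting from $\Psi(t_2)=\omega(t_2)=w_*$. Since $\Psi(t_1)=Uw^-$ and $\omega(t_1)=w^+$, we get
$$\mathrm{Im}\langle w^+,Uw^-\rangle=-\delta E_2^2+O(E_2^2/m^2),\qquad|Uw^--w^+|^2=O(E_2^2/m^2).$$
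The constants depend neither on $j$ nor on the schedule. So for large $m_0$, condition (b) of Proposition 4.1 holds, however small $E_2$ may be.

This condition is open, so $g$ is an interior point of $\mathcal R(t_2)$. By Lemma 1.2, $T(g)\le\beta_j+2^{-j}/m$. Letting $j\to\infty$ gives $T(g)\le\beta$. ∎

**Theorem 4.3.** Let $N$ be sufficiently large.

(a) A real number equals $\overline T(g)$ for some rational generating pair of $su_N$ and some rational $g\in SU_N$ if and only if it is non-negative and lower semicomputable.

(b) Every non-negative upper semicomputable number equals $T(g)$ for some such data.

In both cases it suffices to use rational multiples of the pair of Theorem 4.2.

**Proof.** Necessity in (a) is Lemma 1.1. The value $0$ is attained at $g=1$. Multiplying $X$ and $Y$ by $\lambda>0$ divides all times by $\lambda$, so it suffices to realize the numbers in the interior of one interval $J=[a,b]$. For (a), approach the number from below by rationals $\alpha_j\in J$, and put $\beta_j=1$. For (b), approach it from above by rationals $\beta_j\in J$, and put $\alpha_j=a$. ∎

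**Theorem 4.4.** Let $X,Y$ be as in Theorem 4.2, and let $t_0\in(0,1)$. No algorithm halts on every rational $g\in SU_N$, accepts whenever $T(g)<t_0$, and rejects whenever $\overline T(g)\ge1$. Consequently no function lying between $\overline T$ and $T$ can be computed on rational matrices up to a constant factor.

**Proof.** Given a Turing machine, define a schedule as follows. If it has halted with output $0$ within $j$ moves, put $\alpha_j=\beta_j=a$. If it has halted with output $1$ within $j$ moves, put $\alpha_j=\beta_j=1$. Otherwise put $\alpha_j=a$ and $\beta_j=1$.

For the matrix $g$ of Theorem 4.2, output $0$ gives $T(g)=a<t_0$, and output $1$ gives $\overline T(g)\ge1$. By Kleene's inseparability theorem, no decidable set contains all machines with output $0$ and none with output $1$. An approximation up to a factor $\lambda$ would give such a set, if we take $t_0<\lambda^{-2}$. ∎

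**Corollary 4.5.** For the same $X,Y$, there is no computable function $L$ on rational matrices such that every rational $g\in SU_N$ has a decomposition (0.1) with at most $L(g)$ factors and total time at most $T(g)+\frac14$.

**Proof.** Take $t_0=\frac14$. Given a Turing machine, put $\alpha_j=a$, and let $\beta_j$ be $1$ until it halts and $a$ afterwards. If $L$ existed, the machine would run forever exactly when $g$ lies outside the set of words with at most $L(g)$ factors and total time at most $\frac12$. This set is compact, and the distance from $g$ to it can be computed to any accuracy. So we could enumerate the non-halting machines, which is impossible. ∎

**Remark 4.6.** We have not proved a converse to Theorem 4.3(b). Approximating $T(g)$ from above requires recognizing when a word equals $g$ exactly, and the argument of Lemma 1.1 does not do this.

We end with two particular cases.

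**Example 4.7.** (a) Take the constant schedule $\alpha_j=a$, $\beta_j=1$. The resulting rational gate is produced by a measurable control in time $a<t_0$. Every finite product of exponentials of convex combinations of $X$ and $Y$ that equals this gate takes time at least $1$. Thus $T/\overline T$ is unbounded for our fixed pair.

(b) Let $\alpha=\sum2^{-j}$, the sum being taken over those $j$ for which the $j$-th Turing machine halts. This number, of a kind introduced by Specker [17], is lower semicomputable but not computable. By Theorem 4.3 there are three rational matrices $X,Y,g$, with $X,Y$ generating $su_N$, such that $\overline T(g)=\alpha$. An optimal control for this gate exists, and the binary digits of its duration solve the halting problem.
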